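\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\role}{\operatorname{role}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Sampling-Based Optimal Control Synthesis at a Rate Independent of Team Size, for a Fixed Task Automaton and Workspace Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies optimal control synthesis for $N$ robots, each modeled by a weighted transition system with at most $W$ states, under a global temporal logic task. The task is given by a B\"uchi automaton $B$ whose atoms are conjunctions of single-robot conditions, so that one atom may involve the whole team. Existing sampling-based planners are asymptotically optimal, but their guarantees are not uniform in $N$. We give a sampling-based algorithm whose iterations take expected time linear in $N$. On every feasible instance it holds an exactly optimal plan after $n$ iterations with probability at least $1-e^{-\lambda n}$, where $\lambda>0$ depends only on $W$ and $B$. The proof shows that some optimal plan has length bounded in terms of $W$ and $B$, for any number of different robots and arbitrary nonnegative real weights. This bound is computable, although we have no closed form for it. If robots can wait at no cost and $B$ satisfies a structural condition, met by standard automata for sequencing and intermittent connectivity, then $\lambda$ is explicit and also independent of $W$. In contrast, planners that sample team configurations without using the weights need exponentially many samples in $N$, even for $W=5$ and a three-state automaton.
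\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{T}{eams} of mobile robots are often asked to do more than reach a goal. They may have to visit sites in a given order, patrol forever, or meet repeatedly to exchange data. Linear Temporal Logic (LTL) expresses such tasks, and its translation into a Nondeterministic B\"uchi Automaton (NBA) turns planning into a graph problem \cite{baier}. When a single formula is assigned to the whole team, an optimal plan can be found by searching the product of the NBA with the transition systems of all robots \cite{ulusoy}. For $N$ robots with $W$ states each, this product has more than $W^N$ states in general.

Kantaros and Zavlanos \cite{kz} avoid storing the product by growing random trees inside it. Their main result is that this method is probabilistically complete and asymptotically optimal. Their later algorithm STyLuS$^*$ \cite{stylus} biases the samples using the NBA and comes with exponential convergence bounds, and \cite{tlrrt} treats continuous workspaces. These results describe one instance as the number of samples grows. They do not give a rate that survives when robots are added to the team.

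In this paper we obtain such a rate. We write the NBA $B$ over \emph{team atoms}, which are conjunctions of single-robot conditions, such as ``all robots of this group are at their meeting point.'' Atoms may be negated and combined freely. Every instance of the problem in \cite{kz} has this form, and one automaton can describe a task for teams of every size. Our algorithm samples runs of $B$ and computes the cheapest team motion along each. We prove the following.
\begin{enumerate}
\item On every feasible instance, the probability that the plan is not exactly optimal after $n$ iterations is at most $e^{-\lambda n}$, where $\lambda>0$ is a computable function of $W$ and $B$ alone. An iteration takes expected time linear in $N$. For fixed $W$ and $B$, the problem can also be solved deterministically in $O(N)$ operations (Theorem~\ref{thm:main}).
\item If robots can wait at no cost and $B$ is \emph{patient} (Definition~\ref{def:patient}), then $\lambda$ is an explicit function of $B$ alone. For fixed $B$, $O(NW^3)$ operations then suffice (Theorem~\ref{thm:patient}). Without either hypothesis, feasibility is NP-hard for a fixed two-state automaton (Proposition~\ref{prop:hard}).
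\item Planners that sample team configurations without using the weights, including that of \cite{kz} with the distributions used in its experiments, have no such rate. With $W=5$ and a fixed automaton, they need $e^{\Omega(N)}$ samples to come within any prescribed constant factor of the optimum (Proposition~\ref{prop:lower}).
\end{enumerate}
These results concern scaling. We give no closed form for the constant in the first, and the constant in the second is exponential in the size of $B$.

The most relevant works are \cite{mtstar,tensor,alloc}. The idea that robots can be treated separately once an automaton run is fixed is not ours. MT$^*$ \cite{mtstar} enumerates the simple cycles of a reduced product graph and plans for each robot along each cycle, which gives an optimal suffix. Its graph records which robot occupies which labeled location, and so it grows with the team. Tensor-tree methods for stochastic teams (see \cite{tensor} and its references) use the same factorization to compute lower bounds on satisfaction probabilities. In \cite{alloc}, subtasks extracted from the NBA are allocated to robots before paths are planned, without a guarantee of optimality. What we add is a bound, independent of $N$, on the runs that must be examined to reach the exact optimum.

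This bound resembles the cutoffs of parameterized verification \cite{ek}, from which we borrow the device of letting additional processes copy an existing one. Those cutoffs concern unweighted processes drawn from finitely many templates. Here every robot has its own real weights, so there are infinitely many kinds of robot even for fixed $W$. We compare plans through their transition counts and use well-quasi-orders, a standard tool in verification \cite{fs}. The finiteness comes from theorems of Higman \cite{higman} and Maclagan \cite{maclagan}.

Sections~\ref{sec:prel} and~\ref{sec:problem} give the background and the problem. Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:corr} analyzes it. Section~\ref{sec:cases} contains two analytical case studies.

\section{Preliminaries}\label{sec:prel}
We use the LTL operators $\bigcirc$ (next), $\mathcal{U}$ (until), $\lozenge$ (eventually) and $\square$ (always) over a set $\cA$ of $m\geq1$ atoms. Every formula can be translated into an NBA \cite{baier}. By splitting transition conditions into their disjunctive normal form terms, we may assume the following form.

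\begin{definition}[NBA]
An NBA is a tuple $B=(\cQ_B,\cQ_B^0,\Delta,\cQ_B^F)$ of states, initial states, transitions and accepting states. A transition is a triple $(p,g,p')$. Its \emph{guard} $g$ requires the atoms in a set $g^+\subseteq\cA$ to be true and those in a set $g^-\subseteq\cA$ to be false. We write $\nu\leq m$ for the largest value of $|g^-|$.
\end{definition}

A \emph{lasso} of $B$ with \emph{length} $T$ and \emph{junction} $K$, where $0\leq K<T$, is a sequence of transitions $e_t=(p_t,g_t,p_{t+1})$, $0\leq t<T$, with $p_0\in\cQ_B^0$ and $p_K=p_T\in\cQ_B^F$.

Vectors in $\bN^d$ are compared coordinatewise. A set $U\subseteq\bN^d$ is \emph{upward closed} if $x\in U$ and $x\leq y$ imply $y\in U$. We use three known facts.

\begin{lem}\label{lem:known}
Fix $d$.
\begin{enumerate}
\item[(a)] (Dickson \cite{dickson}) There is no infinite strictly increasing chain of upward closed subsets of $\bN^d$.
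\item[(b)] (Maclagan \cite[Thm.~1.2]{maclagan}) There is no infinite family of upward closed subsets of $\bN^d$ that are pairwise incomparable under inclusion.
\item[(c)] (Higman \cite{higman}, applied to $\bN^d$) Let $(x_{l,j})_{j\in I_l}$, $l=1,2,\dots$, be finite families of vectors in $\bN^d$. There are $l<l'$ and an injection $f:I_l\to I_{l'}$ with $x_{l,j}\leq x_{l',f(j)}$ for all $j\in I_l$.
\end{enumerate}
\end{lem}

\section{Problem Formulation}\label{sec:problem}
Robot $i\in\{1,\dots,N\}$ is a weighted transition system. It has states $\cQ_i\subseteq\{1,\dots,W\}$, an initial state $q_i^0$, a transition relation $\to_i$, and a real weight $w_i(x,y)\geq0$ on each transition $x\to_i y$. All of these may differ between robots. A \emph{configuration} is a tuple $q=(q_1,\dots,q_N)$ of states. Robots move synchronously: $q\to q'$ if $q_i\to_i q_i'$ for all $i$, at cost $w(q,q')=\sum_i w_i(q_i,q_i')$. We say that \emph{waiting is free} if every state of every robot has a self-loop of weight zero. This is assumed only where stated.

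\begin{definition}[Team atom]
An atom $a\in\cA$ is interpreted by sets $R_{i,a}\subseteq\cQ_i$, one for each robot. It is true at $q$ if $q_i\in R_{i,a}$ for all $i$. A robot $i$ with $q_i\notin R_{i,a}$ is a \emph{witness} of $\neg a$ at $q$.
\end{definition}

The proposition ``robot $i$ is at location $\ell$'' of \cite{kz} is the team atom with $R_{i,a}=\{\ell\}$ and $R_{j,a}=\cQ_j$ for $j\neq i$. Hence no generality is lost. Moreover, any conjunction of single-robot conditions is one atom, and any disjunction of them is one negated atom, however many robots occur in it.

\begin{definition}[Plan]
A \emph{plan} $\tau$ of length $T$ consists of a lasso $e_0,\dots,e_{T-1}$ of $B$ with junction $K$ and a path $q^0\to\dots\to q^T$ from the initial configuration, such that $q^T=q^K$ and $q^t$ satisfies the guard of $e_t$ for all $t<T$. Given $\beta_1,\beta_2\geq0$, its cost is
\begin{equation}\label{eq:cost}
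J(\tau)=\beta_1\sum_{t=0}^{K-1}w(q^t,q^{t+1})+\beta_2\sum_{t=K}^{T-1}w(q^t,q^{t+1}).
\end{equation}
\end{definition}

The \emph{prefix} $q^0,\dots,q^K$ is executed once and the \emph{suffix} $q^K,\dots,q^T$ is repeated forever. The resulting behavior is accepted by $B$. Plans are exactly the prefix-suffix paths of the product automaton in \cite{kz,stylus}. The cost in \cite{kz} has $\beta_1=\beta_2=1$, and that in \cite{stylus} has $\beta_1+\beta_2=1$.

\begin{problem}\label{pr:main}
Given the robots, the sets $R_{i,a}$, the NBA $B$ and $\beta_1,\beta_2$, find a plan of minimum cost.
\end{problem}

An instance is \emph{feasible} if it has a plan. Deleting cycles of the product automaton from within the prefix and the suffix shows that the minimum $J^*$ is then attained by a plan of length at most $2|\cQ_B|W^N$. As in \cite{kz,stylus}, $J^*$ is defined relative to the given automaton. In operation counts, arithmetic and comparisons on weights have unit cost.

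\section{Sampling-Based Optimal Control Synthesis}\label{sec:alg}
Algorithm~\ref{alg:main} repeatedly draws a \emph{script}, which describes a plan without naming any robot or location. It computes the cheapest plan that fits the script and keeps the best plan found so far.

\begin{algorithm}[t]
\caption{Synthesis by sampling scripts}\label{alg:main}
$J_0=\infty$; $\tau=$ none\;
\For{$n=1,\dots,n_{\max}$}{
 $J_n=J_{n-1}$\;
 Draw $\sigma$ as in Section~\ref{sec:sample}\;
 \If{$\sigma$ is a script and $\val(\sigma)<J_n$}{
  $J_n=\val(\sigma)$\;
  $\tau=$ a cheapest realization of $\sigma$\;}}
\Return $\tau$\;
\end{algorithm}

\subsection{Sampling a Script}\label{sec:sample}
\begin{definition}[Script]\label{def:script}
A \emph{script} $\sigma$ with $k$ entries consists of:
\begin{enumerate}
\item[(a)] a lasso $e_0,\dots,e_{k-1}$ of $B$, with guards $g_j$ and junction $\kappa$;
\item[(b)] a mark, \emph{plain} or \emph{starred}, on each entry $j$, where a star is allowed only if waiting is free and $e_j$ is a self-loop;
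\item[(c)] a number $\role(j,a)\in\{1,\dots,\nu k\}$ for each \emph{obligation}, that is, each pair $(j,a)$ with $a\in g_j^-$.
\end{enumerate}
\end{definition}

\begin{definition}[Realization]
A plan \emph{realizes} $\sigma$ if the following two conditions hold.
\begin{enumerate}
\item[(a)] Its lasso is obtained by reading each entry $j$ consecutively $n_j\geq1$ times, with $n_j=1$ for plain entries, and its junction is $\sum_{j<\kappa}n_j$.
\item[(b)] There is an injection $\iota$ from the roles used in $\sigma$ to the robots such that, for each obligation $(j,a)$, robot $\iota(\role(j,a))$ witnesses $\neg a$ whenever entry $j$ is read.
\end{enumerate}
\end{definition}

Every plan of length $T$ realizes a script with $T$ plain entries. Indeed, choose a witness for each of the at most $\nu T$ obligations and number the distinct robots chosen.

To draw $\sigma$, choose $k\geq1$ with probability $2^{-k}$. Then choose, independently and uniformly, $\kappa\in\{0,\dots,k-1\}$, a transition and a mark for each entry, and a role for each obligation. The outcome is discarded if it violates Definition~\ref{def:script}. A given script with $k$ entries is drawn with probability at least $2^{-k}k^{-1}(2|\Delta|)^{-k}(\nu k)^{-\nu k}$, which is at least
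\begin{equation}\label{eq:lambda}
\lambda(k):=(8|\Delta|)^{-k}(\nu k)^{-\nu k}.
\end{equation}
Here $0^0=1$. The function $\lambda$ is decreasing and depends only on $B$.

\subsection{Construction of the Cheapest Realization}
For a robot $i$ and a used role $r$, the states allowed at entry $j$ are
\begin{align*}
Z_{i,r}(j)=\{x\in\cQ_i:\ &x\in R_{i,a}\text{ for all }a\in g_j^+,\\
&x\notin R_{i,a}\text{ whenever }\role(j,a)=r\}.
\end{align*}
We also allow $r=0$, meaning that the robot has no role. The second condition is then empty.

Let $G_{i,r}$ be the layered graph with vertices $(x,j)$, where $x\in\cQ_i$ and $0\leq j\leq k$. For $j<k$, $x\in Z_{i,r}(j)$ and $x\to_i y$, it has an arc from $(x,j)$ to $(y,j+1)$. If entry $j$ is starred, it also has an arc from $(x,j)$ to $(y,j)$. These arcs have weight $\beta_1w_i(x,y)$ if $j<\kappa$, and $\beta_2w_i(x,y)$ otherwise.

Let $D_1(y)$ be the distance from $(q_i^0,0)$ to $(y,\kappa)$ using only arcs that start in layers $j<\kappa$. Let $D_2(y)$ be the distance from $(y,\kappa)$ to $(y,k)$. Define
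\[
c(i,r)=\min_{y\in\cQ_i}\,[D_1(y)+D_2(y)].
\]
Since $G_{i,r}$ is a subgraph of $G_{i,0}$, we have $c(i,r)\geq c(i,0)$. If some $c(i,0)$ is infinite, set $\val(\sigma)=\infty$. Otherwise set
\begin{equation}\label{eq:val}
\val(\sigma)=\sum_{i}c(i,0)+\min_{\iota}\sum_{r}\big[c(\iota(r),r)-c(\iota(r),0)\big],
\end{equation}
where $\iota$ ranges over injections from the used roles to the robots and $\min\emptyset=\infty$. Lemma~\ref{lem:eval} shows that the shortest paths attaining \eqref{eq:val} combine into a cheapest realization.

\subsection{Complexity Analysis}\label{sec:complexity}
Suppose $h\leq\nu k$ roles are used. For each of the $N(h+1)$ pairs $(i,r)$, the sets $Z_{i,r}(j)$ take $O(kmW)$ operations. The value $c(i,r)$ needs at most $W+1$ shortest path computations, each costing $O(kW^2)$ when Dijkstra's algorithm is run layer by layer. The minimum in \eqref{eq:val} is an $h\times N$ assignment problem, which takes $O(h^2N)$ operations \cite{assign}. A script is therefore evaluated in
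\begin{equation}\label{eq:time}
O(Nm^2k^2W^3)
\end{equation}
operations. Since $\mathbb{E}[k^2]=6$, an iteration takes $O(Nm^2W^3)$ operations in expectation. Only the best plan and its cost are carried from one iteration to the next.

\section{Correctness and Optimality}\label{sec:corr}
We first reduce the convergence rate to the size of a script. We then bound this size, first in general and then for patient automata. The lemmas are proved in Appendix~\ref{app}.

\begin{lem}[Evaluation]\label{lem:eval}
The minimum cost of a realization of a script $\sigma$ is $\val(\sigma)$, and $\val(\sigma)=\infty$ if there is none. A cheapest realization can be constructed within the bound \eqref{eq:time}.
\end{lem}

\begin{prop}[Rate]\label{prop:rate}
If some optimal plan realizes a script with at most $k$ entries, then $\bP(J_n\neq J^*)\leq e^{-\lambda(k)n}$ for all $n$.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:eval}, $J_n\geq J^*$ always, with equality once that script has been drawn. The iterations are independent, and each draws it with probability at least $\lambda(k)$.
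\end{proof}

To bound the length of optimal plans we compare plans of \emph{different} instances. For this purpose we remove everything that is specific to an instance. Fix $W$ and $B$, and let $V=\{1,\dots,W\}\times2^{\cA}$. An element of $V$ is a \emph{letter}, and its two components are its \emph{state} and its \emph{label}.

\begin{definition}[Pattern]
A \emph{pattern} $\Lambda$ of length $T$ consists of a lasso of $B$ with guards $g_0,\dots,g_{T-1}$ and junction $K$, and a nonempty finite family $(z_j)_{j\in I}$ of \emph{tracks}. A track is a sequence of letters $z(0),\dots,z(T)$ with $z(K)=z(T)$. For each $t<T$, every $a\in g_t^+$ must belong to the label of $z_j(t)$ for all $j$, and every $a\in g_t^-$ must be missing from the label of $z_j(t)$ for some $j$.
\end{definition}

Every plan has a pattern, with $I=\{1,\dots,N\}$ and
\[
z_i(t)=\big(q_i^t,\ \{a: q_i^t\in R_{i,a}\}\big).
\]
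The \emph{profile} of a track $z$ is a vector $\pr(z)\in\bN^d$, where $d=|V|+2|V|^2$. Its first $|V|$ coordinates are the indicator vector of $z(0)$. The others count, for each ordered pair of letters, the times $t$ at which $(z(t),z(t+1))$ equals that pair, separately for $t<K$ and for $K\leq t<T$. The dimension $d$ does not depend on $N$.

\begin{definition}[Domination]
Let $\Lambda$ and $\Lambda'$ be patterns with tracks $(z_j)_{j\in I}$ and $(z'_j)_{j\in I'}$. We write $\Lambda'\preceq\Lambda$ if there is a surjection $\psi:I\to I'$ with $\pr(z'_{\psi(j)})\leq\pr(z_j)$ for all $j\in I$.
\end{definition}

The two lassos need not be related. Every robot receives a new track, which takes care of the positive atoms. Every new track is given to some robot, which takes care of the negated atoms.

\begin{lem}[Transfer]\label{lem:transfer}
Let $\tau$ be a plan of an instance, with pattern $\Lambda$, and let $\Lambda'\preceq\Lambda$. Then the same instance has a plan with the lasso of $\Lambda'$ and cost at most $J(\tau)$.
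\end{lem}

\begin{lem}[Finiteness]\label{lem:wqo}
Every infinite sequence of patterns $\Lambda_1,\Lambda_2,\dots$ has indices $l<l'$ with $\Lambda_l\preceq\Lambda_{l'}$.
\end{lem}

Call an integer $n\geq1$ \emph{sufficient} if for every pattern $\Lambda$ there is a pattern $\Lambda'\preceq\Lambda$ of length at most $n$.

\begin{lem}[Effectiveness]\label{lem:decide}
Given $W$, $B$ and $n$, it is decidable whether $n$ is sufficient.
\end{lem}

\begin{theorem}[Short Optimal Plans]\label{thm:short}
There is a computable function $T_0(W,B)$ such that every feasible instance with automaton $B$ and at most $W$ states per robot has an optimal plan of length at most $T_0(W,B)$.
\end{theorem}
\begin{proof}
Suppose no $n$ is sufficient. Choose any pattern $\Lambda_1$. Given $\Lambda_1,\dots,\Lambda_l$, let $n$ be their largest length, and choose $\Lambda_{l+1}$ so that no pattern $\Lambda'\preceq\Lambda_{l+1}$ has length at most $n$. The resulting sequence contradicts Lemma~\ref{lem:wqo}. Hence there is a least sufficient integer $T_0(W,B)$, and by Lemma~\ref{lem:decide} it can be found by testing $n=1,2,\dots$.

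Now take an optimal plan of any instance, with pattern $\Lambda$. Some $\Lambda'\preceq\Lambda$ has length at most $T_0(W,B)$. By Lemma~\ref{lem:transfer}, the instance has a plan of that length and of cost at most $J^*$.
\end{proof}

We can now state the main result.

\begin{theorem}[Optimality Uniformly in $N$]\label{thm:main}
Fix $W$ and $B$, and let $\lambda_0=\lambda(T_0(W,B))>0$. Consider any instance of Problem~\ref{pr:main} with automaton $B$ and at most $W$ states per robot. The number of robots, their transition relations and nonnegative weights, the sets $R_{i,a}$ and $\beta_1,\beta_2$ are arbitrary.
\begin{enumerate}
\item[(a)] If the instance is feasible, Algorithm~\ref{alg:main} satisfies
\[
\bP(J_n\neq J^*)\leq e^{-\lambda_0n}\quad\text{for all }n.
\]
In particular, it finds an optimal plan after finitely many iterations with probability one. Each iteration takes $O(Nm^2W^3)$ operations in expectation.
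\item[(b)] A deterministic algorithm finds an optimal plan, or reports that there is no plan, in $F(W,B)\,N$ operations, where $F$ is computable.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:short}, a feasible instance has an optimal plan that realizes a script with at most $T_0(W,B)$ entries. Part (a) follows from Proposition~\ref{prop:rate} and Section~\ref{sec:complexity}. For (b), compute $T_0(W,B)$ and evaluate all scripts with at most that many entries. There are at most $1/\lambda_0$ of them, because each has probability at least $\lambda_0$. Each is evaluated within the bound \eqref{eq:time}.
\end{proof}

Part (a) implies probabilistic completeness and asymptotic optimality in the sense of \cite{kz}, on all instances considered there. We next give conditions under which the rate is explicit and does not depend on $W$. Call a self-loop of $B$ \emph{mild} if its guard has at most one negated atom.

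\begin{definition}[Patient automaton]\label{def:patient}
$B$ is \emph{patient} if there is a set $H\subseteq\cQ_B$ with the following properties.
\begin{enumerate}
\item[(a)] Each $p\in H$ has a mild self-loop, its \emph{holding loop}, whose guard is implied by the guard of every transition inside the strongly connected component of $p$.
\item[(b)] Each state outside $H$ has at most one self-loop, and that loop is mild. Apart from these self-loops, every cycle of $B$ meets $H$.
\end{enumerate}
\end{definition}

For example, the chain automaton for visiting goals in a given order has the self-loop \emph{true} at every state, so it is patient. A recurrent example is given in Section~\ref{sec:case1}. Adding the same positive atom to all guards, as for obstacle avoidance, preserves patience.

\begin{lem}[Retiming]\label{lem:retime}
Assume that waiting is free. Let $y^0\to\dots\to y^n$, $n\geq0$, be configurations that all satisfy a guard $g$ with $|g^-|\leq1$. Then there is a path with the same endpoints and the same total weight whose configurations all satisfy $g$, and which splits into at most three nonempty consecutive blocks. In each block, one fixed robot witnesses the negated atom of $g$, if there is one.
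\end{lem}

\begin{theorem}[Optimality Uniformly in $N$ and $W$]\label{thm:patient}
Assume that waiting is free and $B$ is patient, and let $k_0=8|\cQ_B|^2$. On every feasible instance,
\[
\bP(J_n\neq J^*)\leq e^{-\lambda(k_0)n}\quad\text{for all }n,
\]
with $\lambda$ as in \eqref{eq:lambda}. Moreover, Problem~\ref{pr:main} can be solved deterministically in $O(Nm^2k_0^2W^3/\lambda(k_0))$ operations.
\end{theorem}
\begin{proof}
As in the proof of Theorem~\ref{thm:main}, it suffices to show that some optimal plan realizes a script with at most $k_0$ entries. Take an optimal plan and put $s=|\cQ_B|$. We modify its prefix and its suffix separately, keeping the endpoints and the cost of each part.

First we change only the automaton run. Scan the part from left to right. On meeting a state $p\in H$ at time $t$, let $t'$ be the last time in this part at which the state is $p$. The transitions $e_t,\dots,e_{t'-1}$ form a closed walk, so they lie in the strongly connected component of $p$. Replace them by the holding loop of $p$. By Definition~\ref{def:patient}(a), its guard holds at these times. Resume the scan at time $t'+1$.

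Now divide the part into maximal time intervals on which the automaton state is constant. Each state of $H$ has at most one interval. These intervals leave at most $|H|+1$ gaps. By Definition~\ref{def:patient}(b), each state outside $H$ has at most one interval in each gap. The number of intervals is therefore at most
\[
|H|+(|H|+1)(s-|H|)=s+|H|(s-|H|)\leq s^2.
\]

Within an interval $[t,t']$ with $t'>t$, one mild self-loop is read at the configurations $q^t,\dots,q^{t'-1}$. Replace this path using Lemma~\ref{lem:retime}, and keep the step $q^{t'-1}\to q^{t'}$. Each of the at most three blocks is described by one starred entry with a fixed witness. The transition that leaves the interval, if there is one in this part, is described by one plain entry, with any valid choice of witnesses. This gives at most $4s^2$ entries per part. Numbering the distinct witnesses defines the roles. The new plan has cost $J^*$ and realizes the resulting script.
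\end{proof}

The next result shows why the parameters and hypotheses above are needed. The encoding by primes in its proof is due to Stockmeyer and Meyer \cite{sm}.

\begin{prop}[Limits]\label{prop:hard}
Deciding feasibility is NP-hard in each of the following cases:
\begin{enumerate}
\item[(a)] waiting is free, $W=2$, and $B$ is patient with two states, but $m$ is unbounded;
\item[(b)] $B$ is a fixed patient automaton with two states, but waiting is not free and $W$ is unbounded;
\item[(c)] waiting is free and $B$ is a fixed automaton with two states, but $B$ is not patient and $W$ is unbounded.
\end{enumerate}
\end{prop}
\begin{proof}
We reduce from 3-SAT, using the usual two-state automaton for each task.

(a) Each variable is a robot that moves freely between the states true and false. For a clause $C$, the statement that all its literals are false is a team atom $a_C$. The task $\lozenge\bigwedge_C\neg a_C$ is feasible if and only if the formula is satisfiable.

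(b) Let $P_j$ be the $j$-th prime. An integer $t\geq0$ encodes the assignment in which variable $j$ is true if and only if $P_j$ divides $t$. Every assignment is encoded by some $t$. For a clause $C$, let $L_C$ be the product of the primes of its variables, a number of polynomial magnitude. The robot of $C$ moves around the directed cycle $\mathbb{Z}/L_C$, starting at $0$. Let $R_{C,c}$ be the set of residues whose assignments satisfy $C$. Then $\lozenge c$ is feasible if and only if the formula is satisfiable.

(c) Use cycles of length $2L_C$ with zero-weight self-loops, and replace each residue $t\in R_{C,c}$ by $2t$. Let $a$ say that all robots are at even positions, and $b$ that all are at odd positions. The task is $(a\vee b)\,\mathcal{U}\,c$. Since $c$ implies $a$, all positions have equal parity up to and including the first time at which $c$ holds. In each step until then, either all robots advance or none does. The conclusion follows as in (b).
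\end{proof}

\begin{rem}[Scope]
The rates are uniform over teams that share the automaton $B$. If a task needs more atoms as robots are added, for instance one for each pair of robots, then $B$ changes and so does the rate. Also, for few robots in a large workspace, Algorithm~\ref{alg:main} may be much slower than a search of the product. Running the two in alternation keeps the better guarantee, up to a factor of two in time.
\end{rem}

\section{Case Studies}\label{sec:cases}
Both studies are analytical. We report no numerical experiments.

\subsection{Case Study I: Intermittent Connectivity}\label{sec:case1}
The first experiment in \cite{kz} has nine robots and a task of the form
\[
\phi=\bigwedge_{j=1}^{M}\square\lozenge a_j\ \wedge\ (\neg a_1\,\mathcal{U}\,b),\qquad M=6.
\]
Here $a_j$ says that the $j$-th group of robots is at its meeting point, and $b$ says that one robot is at a given site. These are $M+1$ team atoms, whatever the sizes of the groups. Weights are distances and all states have self-loops, so waiting is free.

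The usual counter automaton for $\phi$ has states $\mathrm{init},0,\dots,M$, and $M$ is accepting. From $j<M$ there is a transition to each $j'\geq j$ with guard $a_{j+1}\wedge\dots\wedge a_{j'}$. State $M$ has the same outgoing transitions as state $0$. The initial state has the self-loop $\neg a_1$, and also the outgoing transitions of state $0$ with $b$ added to their guards. This automaton is patient, with $H=\{\mathrm{init},0,\dots,M-1\}$. By Theorem~\ref{thm:patient}, for fixed $M$ an exactly optimal plan for this automaton can be computed in $O(NW^3)$ operations, for any team and any choice of groups.

Far fewer scripts may be needed than the general bound allows. Drop the conjunct $\neg a_1\,\mathcal{U}\,b$ and start at state $0$. In any plan, each of the two parts contains times $t_1\leq\dots\leq t_M$ such that $a_j$ holds at $t_j$ and the last transition of the part is read at $t_M$. After inserting steps in which all robots wait, the plan realizes one particular script. Its prefix consists, for $j=0,\dots,M-1$, of the starred loop at $j$ followed by the plain transition to $j+1$. Its suffix consists of the plain transition from $M$ to $0$ followed by the same entries. This script has $4M+1$ entries, no obligations, and at most one atom per guard. Evaluating it gives the optimum in $O(NMW^3)$ operations.

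\subsection{Case Study II: Comparison with Sampling of Configurations}
Fix $\rho\geq1$ and take $\beta_1=\beta_2=1$. Each robot has five states $o,u,v,u',v'$, all with zero-weight self-loops, and starts at $o$. Its other transitions are $o\to u\to u'$ and $o\to v\to v'$. The two that leave $o$ have weight $1$. An instance is specified by $\theta\in\{u,v\}^N$. For robot $i$, the transition from $\theta_i$ to its primed copy has weight $1$, and the remaining transition has weight $1+8\rho$.

Let $a$ say that all robots are in $\{u,v\}$, and $b$ that all are in $\{u',v'\}$. The task is $\lozenge(a\wedge\bigcirc\lozenge b)$. Its automaton is the chain $p_0\xrightarrow{a}p_1\xrightarrow{b}p_2$, with the self-loop \emph{true} at every state and $p_2$ accepting.

The optimal cost is $J^*=2N$, and it is attained by a plan of length four. Since $|\Delta|=5$ and $\nu=0$, Proposition~\ref{prop:rate} gives
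\[
\bP(J_n\neq J^*)\leq e^{-n/40^4}\quad\text{for all }N,\ \rho\text{ and }\theta.
\]

\begin{prop}\label{prop:lower}
Consider a planner that generates $n$ configurations whose joint distribution does not depend on $\theta$, and that builds its prefix from these and the initial configuration. For some $\theta$, it returns a plan of cost at most $\rho J^*$ with probability at most $ne^{-N/8}$.
\end{prop}
\begin{proof}
The prefix of every plan contains a configuration $y\in\{u,v\}^N$. The cost of the plan is $2N+8\rho\,\delta(y,\theta)$, where $\delta$ is the Hamming distance. A cost of at most $2\rho N$ therefore requires $\delta(y,\theta)<N/4$. Draw $\theta$ uniformly. It is then independent of the generated configurations. For each fixed $y\in\{u,v\}^N$, Hoeffding's inequality gives $\bP(\delta(y,\theta)<N/4)\leq e^{-N/8}$. A union bound over the $n$ configurations, followed by averaging over $\theta$, proves the claim.
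\end{proof}

The prefix tree of \cite{kz} generates one configuration per iteration. The weights determine the parent of a node, but not whether the node is added. Hence Proposition~\ref{prop:lower} applies whenever the sampling distributions do not use the weights, and in particular to the uniform distributions in the experiments of \cite{kz}. In these instances the simple route between two states is unique when it exists. So the proposition also covers a bias computed from the automaton and from shortest routes to target regions, as in \cite{stylus}, provided the targets are selected without using the weights.

\section{Conclusion}
We showed that, for a fixed automaton over team atoms and a fixed number of states per robot, optimal plans have bounded length for all team sizes and all nonnegative weights. This gives a sampling-based algorithm that reaches the exact optimum at a rate independent of the number of robots, and a deterministic algorithm that is linear in that number. For patient automata with free waiting, the rate is explicit and also independent of the workspace size. The growth of $T_0(W,B)$ remains open. In particular, we do not know whether it is elementary.

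\appendices
\section{Proofs of Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:eval}}
For an injection $\iota$, let $r_i$ be the role of robot $i$, with $r_i=0$ if it has none. By definition, $\val(\sigma)=\min_\iota\sum_ic(i,r_i)$.

Consider a realization with injection $\iota$. Let $j(t)$ be the entry read at time $t$, and put $j(T)=k$. Then $q_i^t\in Z_{i,r_i}(j(t))$ for all $t<T$, so the vertices $(q_i^t,j(t))$ form a walk in $G_{i,r_i}$. This walk first reaches layer $\kappa$ at $(q_i^K,\kappa)$ and ends at $(q_i^K,k)$. Its weight is the contribution of robot $i$ to \eqref{eq:cost}, and is at least $c(i,r_i)$. So the realization costs at least $\val(\sigma)$.

Conversely, let $\val(\sigma)$ be finite. Take a minimizing $\iota$ and, for each robot, two simple shortest paths that attain $c(i,r_i)$, joined at layer $\kappa$. In each layer $j<k$, the joined path visits between $1$ and $W$ vertices, all with states in $Z_{i,r_i}(j)$. It visits exactly one if entry $j$ is plain. Let $n_j$ be the largest of these numbers over all robots. If entry $j$ is starred, waiting is free, so each robot can repeat its first state in that layer at no cost until it has exactly $n_j$ states there.

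The padded paths form a synchronous path that returns to its junction configuration. Whenever entry $j$ is read, every robot $i$ lies in $R_{i,a}$ for $a\in g_j^+$, and robot $\iota(\role(j,a))$ witnesses $\neg a$ for $a\in g_j^-$. Starred entries are self-loops, so repeating them gives a lasso. We obtain a realization of cost $\val(\sigma)$ and length at most $kW$, which can be written down within the bound \eqref{eq:time}.

\subsection{Proof of Lemma~\ref{lem:transfer}}
Let $\psi$ be the surjection. Let robot $i$ follow the states of the track $z'=z'_{\psi(i)}$, which satisfies $\pr(z')\leq\pr(z_i)$. Comparing the indicator coordinates gives $z'(0)=z_i(0)$, so the robot starts at $q_i^0$. Comparing the other coordinates shows that every pair of consecutive letters of $z'$ also occurs consecutively in $z_i$. Hence every step is a transition of robot $i$. Every letter of $z'$ also occurs in $z_i$, so a letter with state $x$ has the label $\{a:x\in R_{i,a}\}$.

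Since $\psi$ is onto, an atom is true in the new configuration at time $t$ if and only if it belongs to the labels of all tracks of $\Lambda'$ at time $t$. All guards of $\Lambda'$ are therefore satisfied. Each track ends in its junction letter, so we have a plan.

Finally, the contribution of robot $i$ to \eqref{eq:cost} is a linear function of the profile of the track it follows. On the pairs that occur, the coefficients are $\beta_1w_i(x,y)\geq0$ and $\beta_2w_i(x,y)\geq0$. So no robot's contribution increases.

\subsection{Proof of Lemma~\ref{lem:wqo}}
Let $\Lambda_l$ have tracks $(z_{l,j})_{j\in I_l}$, and let
\[
U_l=\{x\in\bN^d: x\geq\pr(z_{l,j})\text{ for some }j\in I_l\}.
\]
Color each pair $l<l'$ according to whether $U_l\supseteq U_{l'}$, or $U_l\subsetneq U_{l'}$, or the two sets are incomparable. By Ramsey's theorem, there is an infinite set of indices whose pairs all have one color. Lemma~\ref{lem:known}(a) excludes the second color and Lemma~\ref{lem:known}(b) excludes the third.

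Apply Lemma~\ref{lem:known}(c) along this set of indices. We get $l<l'$ with $U_l\supseteq U_{l'}$ and an injection $f:I_l\to I_{l'}$ such that $\pr(z_{l,j})\leq\pr(z_{l',f(j)})$ for all $j\in I_l$. Put $\psi(f(j))=j$. For $j'\in I_{l'}$ outside the image of $f$, we have $\pr(z_{l',j'})\in U_{l'}\subseteq U_l$. So we may choose $\psi(j')\in I_l$ with $\pr(z_{l,\psi(j')})\leq\pr(z_{l',j'})$. The map $\psi:I_{l'}\to I_l$ is onto, and thus $\Lambda_l\preceq\Lambda_{l'}$.

\subsection{Proof of Lemma~\ref{lem:decide}}
Merging identical tracks of $\Lambda'$ gives a pattern and preserves $\Lambda'\preceq\Lambda$. So it is enough to consider the finite, computable list $\mathcal{F}$ of patterns of length at most $n$ with pairwise distinct tracks. Each has at most $C=|V|^{n+1}$ tracks, and all coordinates of their profiles are at most $n$.

The \emph{class} of a track is its profile with each coordinate truncated at $n$. The \emph{census} of a pattern is the function $\gamma:\{0,\dots,n\}^d\to\{0,\dots,C\}$ that gives the number of its tracks in each class, truncated at $C$.

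Let $\Lambda'\in\mathcal{F}$. Then $\Lambda'\preceq\Lambda$ if and only if two conditions hold: every track of $\Lambda$ has a profile above that of some track of $\Lambda'$, and the tracks of $\Lambda'$ can be matched to distinct tracks of $\Lambda$ with profiles above theirs. Each comparison depends only on the class of the track of $\Lambda$, and the matching uses at most $C$ tracks. So $\Lambda'\preceq\Lambda$ can be decided from the census of $\Lambda$. It remains to decide, for each of the finitely many nonzero functions $\gamma$, whether some pattern has census $\gamma$.

We reduce this to reachability in a finite graph. A \emph{record} describes a partial track by four items: a target class, the current letter, the junction letter (blank before the junction), and the truncated profile so far. A record is \emph{extended} by choosing any next letter and updating the truncated profile, in its prefix coordinates if the junction letter is blank and in its suffix coordinates otherwise. A vertex of the graph consists of:
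\begin{itemize}
\item the current automaton state, the junction state or a blank, and a flag showing whether a step has been taken since the junction;
\item a list of records, with exactly $\gamma(\chi)$ records of each target class $\chi$;
\item a possibly empty set $S$ of records whose targets $\chi$ all satisfy $\gamma(\chi)=C$.
\end{itemize}

In a start vertex, the automaton state is initial, all junction fields are blank, the flag is off, and each profile consists only of the indicator of the current letter. A \emph{junction move} is allowed once, at an accepting state. It copies the automaton state and all current letters into the junction fields. A \emph{step move} follows a transition of $B$ whose guard is satisfied by the current letters of all records, in the sense used for patterns. It extends each listed record. It replaces $S$ by any set $S'$ such that each record of $S$ has an extension in $S'$ and each record of $S'$ extends one in $S$. A vertex is final if the flag is on, the automaton state and all letters equal their junction copies, and every truncated profile equals its target.

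A pattern with census $\gamma$ gives a path from a start vertex to a final vertex: list $\gamma(\chi)$ tracks of each class $\chi$, and let $S$ hold the records of the others. Conversely, take such a path. Each occurrence of a record in one of its sets can be continued backward and forward through the sets to a complete track, whose class is its target. Choose one such track for each occurrence and add the listed tracks. At every time, the letters of these finitely many tracks are exactly the current letters of the records. So they form a pattern. The unlisted tracks only join classes that already have $C$ listed tracks, so its census is $\gamma$.

\subsection{Proof of Lemma~\ref{lem:retime}}
If $g^-$ is empty, one block suffices. Let $g^-=\{a\}$. Each robot will follow its original route, with zero-weight self-loops inserted. This preserves the endpoints and the total weight. It also preserves the atoms of $g^+$, since each robot visits only states that it visited before. Consecutive blocks are joined by a step in which all robots wait.

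Let robot $i_0$ witness $\neg a$ at $y^0$, and let robot $i_1$ witness it at $y^n$. Suppose $i_0\neq i_1$. In the first block, $i_0$ waits while all other robots complete their routes. In the second, these robots wait while $i_0$ completes its route. The witnesses of the two blocks are $i_0$ and $i_1$.

Suppose $i_0=i_1$. If this robot is a witness at every $y^t$, one block suffices. Otherwise some robot $i_2\neq i_0$ is a witness at some $y^t$. In the first block only $i_2$ moves, up to its position at time $t$. In the second only $i_0$ moves, along its whole route. In the third, $i_0$ waits while all other robots complete their routes. The witnesses of the three blocks are $i_0$, $i_2$ and $i_0$.

\end{document}
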